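# The price of guaranteeing contingent workers their usual hours

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what it costs a firm to guarantee contingent workers the hours that it uses on average anyway. We work in the Pinker–Larson model of backlog, overtime and absenteeism, with fixed staff sizes and divisible labor. Demand is i.i.d., light-tailed and stable, and is sometimes covered by the regular workers alone. Suppose that long-run contingent usage has variance rate $\sigma^2>0$ and falls with the wage at a finite rate $\eta>0$. Then the price of the guarantee for the entire horizon converges, as the horizon grows, to $(\sigma^2/\eta)\ln 2$. More generally, a contract that restricts cumulative hours on the scale of their natural fluctuations has limiting price $(\sigma^2/\eta)\ln(1/p)$, under a mild boundary condition. Here $p>0$ is the limiting probability that a firm ignoring the contract would comply with it. When some demand is revealed after workers are called, distributional conditions give the hypotheses at almost every wage at which the pool is not fully used. With full demand information, and contingent labor cheaper than overtime and overtime no dearer than backlog, the price grows as the square root of the horizon.

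*Keywords:* Manpower planning; Guaranteed hours; Dynamic programming; Relative entropy

## 1. Introduction and literature review

On-call workers bear much of the risk in their employers' demand. A natural remedy is to guarantee them the hours they usually work. An employer may object that usage falls below its average about half of the time. Over $V$ periods the expected shortfall is of order $\sqrt V$, and the firm would have to pay for it.

Pinker and Larson (2003) provide a model in which this objection can be examined. A firm promises a pool of contingent workers a total number of shifts and then calls on them period by period, knowing only part of each period's demand. Those authors prove that the dynamic program is convex, and show numerically how cost depends on the guarantee and on the timing of information. We ask what determines the price of a guarantee placed at or near normal usage. There are three findings, whose hypotheses are stated in Sections 2 and 3.

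First, if usage responds smoothly to the wage, the price stays bounded. Its limit is $\gamma\ln(1/p)$, where $\gamma$ describes the workplace and $p$ is the chance of complying by accident. The same formula prices ratchet clauses, carry-forward provisions and comp-time banks.

Second, the firm almost never pays for a shortfall. Hours behave as they would have without the contract, conditioned on compliance.

Third, notice matters. Uncertainty that remains when workers are called gives the firm a margin on which it can adjust hours almost without cost. A fully informed firm may have no such margin, and then the employer's objection is correct.

Berman and Larson (1994) size a call-in pool without backlog, and Milner and Pinker (2001) study contracts with labor agencies. Bassok and Anupindi (1997) characterize optimal ordering under a total minimum commitment. Recent staffing work treats sequential predictions (Feng et al., 2025) and learning about workers (Lee et al., 2026).

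The closest asymptotic results concern inventory constraints in revenue management. Gallego and van Ryzin (1994) bound the loss relative to a fluid model by $O(\sqrt V)$. Atar and Reiman (2012) steer sales along a Brownian bridge, and Jasin (2014) obtains $O(\ln V)$. Wang and Wang (2020) show that the logarithmic order is exact when the constraint binds strictly. They treat numerically the boundary case in which inventory equals unconstrained mean demand, which is the analogue of ours. Jiang et al. (2022), Chen and Wang (2025) and Zhang (2026) give orders of regret for degenerate allocation problems. We obtain the limit itself, with a backlog linking the periods and with constraints on the whole path of usage. We know of no earlier result of this kind for these models.

For Brownian motion, the correspondence between quadratic steering cost and relative entropy is classical (Föllmer, 1985; Boué and Dupuis, 1998; Lehec, 2013). We use it as a tool, together with the weak convergence method of Dupuis and Ellis (1997) and a lattice argument in the manner of Topkis (1978) and Zipkin (2008). Our task is to show that it describes the staffing model to within $o(1)$, although costs there are piecewise linear and total cost is of order $V$.

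Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Proofs are in Appendix A.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $V$ | number of periods |
| $N,\ M,\ O$ | regular staff, contingent pool, overtime limit per period |
| $c,\ c_{\rm ot}$ | contingent wage, overtime wage |
| $c_{\rm b},\ c_{\rm B}$ | backlog penalty, final backlog penalty |
| $n_t,\ \phi_t,\ \theta_t$ | regular attendance, first and second batches of work |
| $u_t,\ \omega_t,\ b_t$ | contingent shifts, overtime, backlog |
| $U_t$ | $u_1+\dots+u_t$ |
| $a,\ \sigma^2,\ \eta$ | mean, variance rate and wage sensitivity of usage |
| $\Psi_V,\ \Pi_V$ | settlement and price of a contract |

## 2. Model formulation

### 2.1. Definitions and assumptions

*Order of events.* The quantities $N$, $M>0$ and $O\ge0$ are fixed and finite. Labor is divisible and is measured in units of work, which absorbs the productivity parameters. In period $t$ the manager sees $n_t\in[0,N]$ and $\phi_t\ge0$ and chooses $u_t\in[0,M]$. She then sees $\theta_t\ge0$ and chooses $\omega_t\in[0,O]$. With $\xi_t=\phi_t+\theta_t-n_t$,

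$$b_t=(b_{t-1}+\xi_t-u_t-\omega_t)^+,\qquad b_0=0.$$

A policy makes each decision a measurable function of the data observed so far.

*Demand process.* The triples $(n_t,\phi_t,\theta_t)$ are i.i.d. with independent components. Throughout the paper we assume

$$Ee^{\epsilon\xi}<\infty\ \text{ for some }\epsilon>0,\qquad E\xi<M+O,\qquad P(\xi<0)>0. \tag{1}$$

*Cost parameters.* The operating cost in period $t$ is $cu_t+c_{\rm ot}\omega_t+c_{\rm b}b_t$, with all three coefficients positive. In period $V$, $c_{\rm B}\ge0$ replaces $c_{\rm b}$. Regular wages and fixed fees are constants and are omitted.

### 2.2. Contract pricing problem formulation

A contract adds a settlement $\Psi_V(u_1,\dots,u_V)\ge0$ to the operating cost. The Pinker–Larson guarantee of $MGV$ shifts is

$$\Psi_V=c\,(MGV-U_V)^+. \tag{2}$$

Let $C_V(\Psi_V)$ be the infimum of expected total cost. The *price* of the contract is

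$$\Pi_V=C_V(\Psi_V)-C_V(0).$$

A sequence of policies is *near-optimal* if its expected total costs are within $o(1)$ of the infimum.

Let $g(\lambda)=\lim C_V(0)/V$ when the contingent wage is $\lambda$. The limit exists by Lemma A.2 and is concave in $\lambda$. We call the wage $c$ *regular* if, for some $a$ and some finite $\eta\ge0$,

$$g(c+\delta)=g(c)+a\delta-\tfrac12\eta\delta^2+o(\delta^2). \tag{3}$$

By concavity almost every wage is regular. The function $g'$ is the firm's demand curve for contingent labor, with level $a\in[0,M]$ and slope $-\eta$ at $c$.

Let $\mathcal C$ be the space of continuous paths on $[0,1]$ that start at zero, with the supremum norm. Define the *hours path* $w_V\in\mathcal C$ by linear interpolation of

$$w_V(t/V)=(U_t-at)/\sqrt V.$$

Contracts $\Psi_V$ *enforce* a closed set $A\subset\mathcal C$ if the following hold.

- **(C1)** For a constant $L$, $\Psi_V\le LV$ and $|\Psi_V(u)-\Psi_V(u')|\le L\sum_t|u_t-u'_t|$.
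- **(C2)** For each $\epsilon>0$ and all large $V$, $\Psi_V=0$ whenever the $\epsilon$-ball around $w_V$ lies in $A$.
- **(C3)** For each $\epsilon>0$, $\inf\{\Psi_V:\operatorname{dist}(w_V,A)\ge\epsilon\}\to\infty$.

## 3. Analysis

We first describe hours without a contract, then price contracts, and finally examine the role of information. Write $P_\sigma$ for the law of driftless Brownian motion with variance rate $\sigma^2$, and $\zeta$ for a standard normal variable.

### 3.1. The price of a contract

**Proposition 1.** *Let $c$ be regular. There is a $\sigma\ge0$ such that $w_V\Rightarrow P_\sigma$ under any near-optimal policies for $\Psi_V=0$. If $\xi$ is unbounded and $a<M$, then $\sigma>0$.*

**Proof.** See Appendix A. □

The main result is the following.

**Proposition 2.** *Let $c$ be regular with $\eta>0$ and $\sigma>0$, and put $\gamma=\sigma^2/\eta$. Suppose that the contracts $\Psi_V$ enforce $A$ and that $p=P_\sigma(A)=P_\sigma(\operatorname{int}A)>0$. Then*

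$$\lim_{V\to\infty}\Pi_V=\gamma\ln\frac1p .$$

*Under any near-optimal policies, $E\Psi_V\to0$ and $w_V\Rightarrow P_\sigma(\,\cdot\mid A)$.*

**Proof.** See Appendix A. □

By Proposition 1, $p$ is the limiting probability that $w_V\in A$ for a firm that ignores the contract. Both $\gamma$ and $p$ are determined by the problem without a contract, whose only state is the backlog. The set $A$ need not be convex.

**Corollary 1.** *Let $c$ be regular with $\eta,\sigma>0$. If $MGV=aV+z\sigma\sqrt V+o(\sqrt V)$, the price of the guarantee (2) tends to $-\gamma\ln P(\zeta\ge z)$. For a guarantee of mean usage, $G=a/M$,*

$$\Pi_V\to\gamma\ln2,\qquad \frac{U_V-aV}{\sigma\sqrt V}\Rightarrow|\zeta| .$$

**Proof.** Take $A=\{w:w(1)\ge z\sigma\}$. □

If the firm ignored a guarantee of mean usage and paid the shortfall, scaled paid hours would converge to $\zeta^+$, which has half its mass at the guarantee. Under optimal management the limit has no atom and twice the mean. Workers thus gain pay of order $\sqrt V$ at bounded net cost to the firm. The reason is that the marginal shift is worth its wage, so small changes in usage have only second-order cost.

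The rate at which shortfalls are paid does not enter the limit. Paying one percent of the wage for unused guaranteed shifts has the same limiting price, and the same limiting effect on hours, as paying all of it.

### 3.2. The role of information

The hypotheses of Proposition 2 follow from conditions on demand when part of it arrives after workers are called.

**Proposition 3.** *Suppose that $\phi$ has support $[0,\infty)$ and that $\theta$ has a density bounded by a constant times $(1+x)^{-2}$. Then $\eta>0$ and $\sigma>0$ at every regular wage with $a<M$.*

**Proof.** See Appendix A. □

For example, both batches may be gamma distributed, the second with shape at least one. When the demand curve is locally flat, the price has a different order.

**Proposition 4.** *Suppose that $g$ is affine near $c$, and let $\lambda_0\ge0$ be the least wage such that $g$ is affine on $[\lambda_0,c]$. For the guarantee (2) with $MGV=aV+z\sigma\sqrt V+o(\sqrt V)$,*

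$$\Pi_V/\sqrt V\to(c-\lambda_0)\,\sigma\,E(z-\zeta)^+.$$

*If $\theta=0$ and $c<c_{\rm ot}\le c_{\rm b}$, this holds with $\lambda_0=0$.*

**Proof.** See Appendix A. □

The last case includes the full-information scenario of Pinker and Larson, for staff sizes satisfying (1). There a guarantee of mean usage costs $c\sigma\sqrt{V/2\pi}+o(\sqrt V)$. Those authors observed numerically that information and flexibility reinforce each other. For guarantees set at each firm's own mean usage, Propositions 2–4 show that information can change the value of flexibility from bounded to unbounded.

## 4. Examples

*A workplace with explicit $\gamma$.* Suppose that $\xi\le O$ and $c<c_{\rm ot}\le\min(c_{\rm b},c_{\rm B})$, so that all work is cleared each period. Let $\phi$ have a continuous distribution. Let $\theta$ have a density $f_\theta$ that is positive and continuous at the point $q$ where $P(\theta>q)=c/c_{\rm ot}$.

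Without a contract each period is a newsvendor problem, solved by $u=\min\{M,(\phi-n+q)^+\}$. Differentiating $Eu$ in the wage gives

$$\gamma=\frac{c_{\rm ot}\,f_\theta(q)\operatorname{Var}u}{P(0<u<M)}.$$

The factor $f_\theta(q)$ is inversely proportional to the scale of the second batch.

Take $n=4$, $M=6$, $O=11$, $c=1.2$ and $c_{\rm ot}=2$, with $\phi$ uniform on $[0,12]$ and $\theta$ uniform on $[0,2.5]$. Then $a=3$, $\sigma^2=6$, $\eta=0.625$ and $\gamma=9.6$. A guarantee with $G=1/2$ has limiting price $6.65$, whereas ignoring it costs about $1.17\sqrt V$. These figures cross near $V=32$, so the limit should not be used for horizons that short.

*Other contracts.* Divide the horizon into a fixed number $s$ of equal terms, and let $W_j$ be the hours worked in term $j$. The last column below uses $\gamma=9.6$, $s=4$ and $\beta=1$.

| Contract | $\Psi_V/c$ | $p$ | Limiting price |
|---|---|---|---|
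| Mean hours over the horizon | $(aV-U_V)^+$ | $1/2$ | 6.7 |
| Mean hours in every term | $\sum_j(aV/s-W_j)^+$ | $2^{-s}$ | 26.6 |
| The same, with surplus carried forward | $\max_j(ajV/s-U_{jV/s})^+$ | $\binom{2s}{s}4^{-s}$ | 12.4 |
| Ratchet: each term guarantees the previous term's hours | $\sum_{j\ge2}(W_{j-1}-W_j)^+$ | $1/s!$ | 30.5 |
| Comp-time bank with limit $\beta\sigma\sqrt V$ | $(\max_t\lvert U_t-at\rvert-\beta\sigma\sqrt V)^+$ | $P_1(\lVert w\rVert\le\beta)$ | 9.5 |

In each row $\Psi_V/\sqrt V$ is a fixed Lipschitz function of $w_V$, and $A$ is its zero set, whose boundary is null. The distance to $A$ is at most a constant times this function. To see this, add a piecewise linear path in the first four rows and truncate the path in the last. Hence Proposition 2 applies.

The third value of $p$ is Sparre Andersen's formula (Feller, 1971, Chapter XII). The fourth is the probability that $s$ i.i.d. normal variables arrive in increasing order, so a ratchet costs $\gamma\ln s!$.

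## 5. Conclusions

When the demand for contingent labor has a finite nonzero slope, one number prices restrictions on the normal fluctuations of hours. It is the variance rate of usage divided by the magnitude of that slope. Contracts can then be ranked by how often the firm would satisfy them by accident.

The results hold staff sizes fixed and give no rate of convergence. They do not cover guarantees that exceed mean usage by a fixed fraction. Proposition 3 requires a density for the second batch, so we do not claim a bounded price for the integer-valued examples of Pinker and Larson.

## Appendix A. Proofs

We use two known results. In both, $B$ has law $P_\sigma$ and $\gamma=\sigma^2/\eta$ with $\sigma,\eta>0$. Relative entropy is denoted by $\operatorname{Ent}$.

**Property A.1** (Boué and Dupuis, 1998). *For bounded Borel $F$ on $\mathcal C$,*

$$-\gamma\ln Ee^{-F(B)/\gamma}=\inf_vE\Big[\frac1{2\eta}\int_0^1v^2+F\Big(B+\int_0^\cdot v\Big)\Big],$$

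*where $v$ ranges over square-integrable processes that are progressively measurable in the augmented filtration of $B$.*

**Property A.2** (Föllmer, 1985; Proposition 1 in Lehec, 2013). *Suppose that $B$ is a Brownian motion in some filtration and that $D$ is adapted and absolutely continuous, with $D(0)=0$. Then the law $Q$ of $B+D$ satisfies*

$$\gamma\operatorname{Ent}(Q\mid P_\sigma)\le\frac1{2\eta}E\int_0^1\dot D^2.$$

Below, $C$ denotes constants that do not depend on $V$. Fix an integer $k$ with $kc_{\rm b}\ge c+c_{\rm ot}+L+2$, and put $H=k(N+M+O)$. A policy is *diligent* if $(u_t,\omega_t)=(M,O)$ whenever $t\le V-k$ and $b_{t-1}>H$.

**Lemma A.1.** *Assume (C1). At any wage in $[0,c+1]$, a policy can be made diligent by raising some decisions, so that total cost falls on every sample path by at least the total amount raised.*

**Proof.** For $t=1,\dots,V-k$ in turn, raise $(u_t,\omega_t)$ to $(M,O)$ on the event $b_{t-1}>H$. Keep all other decisions unchanged as functions of the data. Backlog falls by at most $N+M+O$ per period, so it stays positive in periods $t,\dots,t+k-1$. A raise of $\Delta$ therefore lowers it by $\Delta$ in each of these periods, and never increases it later. Cost changes by at most $(c+1+c_{\rm ot}+L-kc_{\rm b})\Delta\le-\Delta$. □

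For near-optimal policies the expected total raise must be $o(1)$. We may therefore assume that they are diligent.

*Cycles.* Define

$$\chi(b)=\max\{\min(b,H),\,b-M-O\},\qquad \bar b_t=(\chi(\bar b_{t-1})+\xi_t)^+,\qquad\bar b_0=0.$$

Since $\chi$ is nondecreasing, induction gives $b_t\le\bar b_t$ for $t\le V-k$ under every diligent policy. Let $0=T_0<T_1<\cdots$ be the zeros of $\bar b$. They cut the data into i.i.d. cycles that do not depend on the policy. Let $\tau$ denote a cycle length, and let $m=E\tau$.

Above $H+M+O$, the process $\bar b$ is a light-tailed random walk with negative drift. From any bounded set, a fixed number of periods with $\xi<-\epsilon$ takes it to zero. By (1) and the geometric drift criterion (Meyn and Tweedie, 1993, Chapter 15), $\tau$ has an exponential moment.

*Rules.* A *rule* is a nonanticipating choice of $(u_t,j_t)$ over one cycle such that

$$0\le u_t\le M,\qquad j_t\le O,\qquad b_t:=b_{t-1}+\xi_t-u_t-j_t\in[0,\bar b_t],\qquad b_0=0.$$

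Here $j_t$, chosen after $\theta_t$ is seen, is overtime less idle time. Put

$$Y=\sum_{t\le\tau}u_t,\qquad Z=\sum_{t\le\tau}(c_{\rm ot}j_t^++c_{\rm b}b_t).$$

Within a cycle $\bar b_t\le(N+M+O)\tau$, so $Y+Z\le C\tau^2$. Rules form a closed bounded convex set in the Hilbert space with squared norm $E\sum_{t\le\tau}(u_t^2+b_t^2)$. On this set $E[Z+\lambda Y]$ is convex and continuous, so it attains its minimum, which we write as $m\tilde g(\lambda)$.

The *regret* of a rule is $r=E[Z+cY]-m\tilde g(c)\ge0$. Fix a rule $\alpha^*$ with zero regret. A *strategy* chooses the rule for each cycle measurably from the data of earlier cycles. With $r_i$ the regret of the $i$th rule, set

$$\ell=\lceil V^{1/8}\rceil,\qquad\nu=\min\{i:T_i\ge V-2\ell\},\qquad R=\sum_{i\le\nu}r_i.$$

Call a cycle *long* if its length exceeds $\ell$. Let $\mathcal E$ be the event that none of the first $\nu$ cycles is long. Then $P(\mathcal E^c)$ decays faster than any power of $V$, and $T_\nu\le V-k$ on $\mathcal E$ for large $V$. A policy and a strategy *match* if their $u_t$ agree for $t\le\min(T_\nu,V-k)$.

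**Lemma A.2.** *We have $g=\tilde g$ on $[0,c+1]$. Moreover, with $o(1)$ terms that are uniform:*

1. *every diligent policy has a matching strategy, and its expected operating cost is at least $C_V(0)+ER-o(1)$;*
2. *every strategy has a matching policy whose expected operating cost is at most $C_V(0)+ER+o(1)$.*

**Proof.** All costs involved have second moments bounded by a polynomial in $V$, so $\mathcal E^c$ contributes $o(1)$ to their means. The event $i\le\nu$ is determined before cycle $i$. Hence the first $\nu$ cycles of a strategy have expected cost $m\tilde g(c)E\nu+ER$. Define

$$\Gamma_V=m\tilde g(c)E\nu+E[C_{V-T_\nu}(0);\mathcal E].$$

Given a diligent policy, copy it through period $V-k$ and use $(M,O)$ afterwards. Taking $j_t=b_{t-1}+\xi_t-u_t-b_t\le\omega_t$ gives a strategy. On $\mathcal E$, the policy costs at least as much as this strategy through $T_\nu$, when its backlog is zero. Its conditional expected cost thereafter is at least $C_{V-T_\nu}(0)$.

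Given a strategy, use its $u_t$ and $\omega_t=j_t^+$ through $\min(T_\nu,V)$. The resulting backlog is no larger than the strategy's. Then act optimally for the remaining problem without a contract.

This proves both statements with $\Gamma_V$ in place of $C_V(0)$. Lemma A.1 and the strategy that always uses $\alpha^*$ now give $C_V(0)=\Gamma_V+o(1)$. Since $mE\nu/V\to1$ and the last term of $\Gamma_V$ is $O(\ell^2)$, we get $g(c)=\tilde g(c)$. The same argument applies at every wage in $[0,c+1]$. □

From now on $c$ is regular. For a rule put $X=Y-a\tau$, so that $|X|\le M\tau$, and call $d=EX$ its *drift*. Let $X^*$ be the value of $X$ under $\alpha^*$ on the same data. For $-1\le\delta\le c$, Lemma A.2 gives

$$\psi(\delta):=\max_{\text{rules}}(\delta d-r)=m[g(c)-a\delta-g(c-\delta)]=\tfrac12m\eta\delta^2+o(\delta^2). \tag{A.1}$$

In particular, for all small $\delta>0$, every rule satisfies

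$$|d|\le r/\delta+C\delta. \tag{A.2}$$

Thus $EX^*=0$. The first part of the next lemma shows that the firm cannot cheaply alter the variance of its usage.

**Lemma A.3.**

1. *For each $\epsilon>0$ there is a $C_\epsilon$ such that every rule satisfies $E(X-X^*)^2\le\epsilon+C_\epsilon r$.*
2. *If $\eta>0$, there is a measurable family of rules $\alpha(d)$, for $d$ near zero, with drift $d$ and regret at most $(1+o(1))d^2/(2m\eta)$ as $d\to0$.*

**Proof.** (1) Let $(U_t,J_t)$ and $(U_t^*,J_t^*)$ be the partial sums of $(u_t,j_t)$ under the given rule and under $\alpha^*$. Define $\alpha^+$ and $\alpha^-$ by the partial sums

$$(U_t\vee U_t^*,\ J_t\wedge J_t^*)\qquad\text{and}\qquad(U_t\wedge U_t^*,\ J_t\vee J_t^*).$$

These are nonanticipating. For each of $u_t$, $j_t$ and $b_t$, the two new values lie between the two old values and have the same sum. Hence $\alpha^\pm$ are rules, and convexity of the costs gives $r(\alpha^+)+r(\alpha^-)\le r$. By (A.2),

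$$E|X-X^*|=d(\alpha^+)-d(\alpha^-)\le r/\delta+2C\delta.$$

Also $E(X-X^*)^2\le MK\,E|X-X^*|+M^2E[\tau^2;\tau>K]$. Choose $K$ large and then $\delta$ small.

(2) Let $\alpha_\delta$ attain the maximum in (A.1). Its drift $d_\delta$ is a subgradient of the convex function $\psi$ at $\delta$. Difference quotients between $\delta$ and $(1\pm\epsilon)\delta$ show that $d_\delta\sim m\eta\delta$. Its regret is $\delta d_\delta-\psi(\delta)\sim m\eta\delta^2/2$. Take $\delta=\pm1/i$ for large integers $i$, fill in by convex combinations of consecutive rules, and put $\alpha(0)=\alpha^*$. Regret is convex and consecutive drifts have ratio tending to one, which gives the bound. □

For a strategy, define

$$B_V(t)=V^{-1/2}\sum_{i\le\nu,\ T_i\le tV}X_i^*,\qquad D_V(t)=V^{-1/2}\sum_{i\le\nu,\ T_i\le tV}d_i.$$

The process $B_V$ depends only on the data. Donsker's theorem and the renewal law of large numbers give $B_V\Rightarrow P_\sigma$, where $\sigma^2=E(X^*)^2/m$.

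**Lemma A.4.** *Consider strategies with matching policies. If $ER=o(V)$, then $\|w_V-B_V-D_V\|\to0$ in probability. If $ER=O(1)$, then $D_V$ is tight with continuous limits. If $ER\to0$, then $\|D_V\|\to0$ in probability.*

**Proof.** The partial sums of $X_i-X_i^*-d_i$, stopped at $\nu\le V$, form a martingale. By Lemma A.3 its variance is at most $\epsilon V+C_\epsilon ER$. Doob's inequality gives the first claim at cycle ends. On $\mathcal E$, the path $w_V$ moves by $O(\ell/\sqrt V)$ within a cycle and after $T_\nu$.

Next apply (A.2) with $\delta=z/\sqrt V$ for a fixed $z>0$. The variation of $D_V$ on any interval of length $h$ is at most $R/z+Cz(h+1/V)$. Taking $z$ large and then $h$ small gives the second claim. Taking $h=1$ and $z$ small gives the third. □

**Proof of Proposition 1.** By Lemma A.2, near-optimal policies have $ER\to0$. Lemma A.4 gives $w_V\Rightarrow P_\sigma$. This also shows that $\sigma$ does not depend on the choice of $k$.

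Suppose that $\xi$ is unbounded. Consider cycles in which $\xi_1$ is very large and $\xi_t<-\epsilon$ thereafter. They have positive probability and can be arbitrarily long. Only a bounded number of their periods begin with $\bar b\le H+M+O$, and reflection at zero adds at most $N$. Hence $\sum_{t\le\tau}\xi_t\ge(M+O)\tau-C$ on these cycles.

Every rule has $b_\tau=0$ and $j_t\le O$, so $Y\ge M\tau-C$ there. If $a<M$, it follows that $P(X^*>0)>0$, and so $\sigma>0$. □

Settlements can be large, so compliance with probability tending to one is not enough for the upper bound. The next lemma makes failure very unlikely at bounded cost. Write $S_i=X_1+\dots+X_i$.

**Lemma A.5.** *Let $\eta>0$ and $\epsilon>0$, and let $h$ be a Lipschitz path, extended as a constant beyond $1$. There is a constant $\Lambda$ with the following property for all large $V$. From any cycle end at which $|S_i/\sqrt V-h(T_i/V)|\le3\epsilon$, some continuation has conditional expected regret at most $\Lambda$ and keeps this distance below $4\epsilon$ through cycle $\nu$, except with conditional probability $O(V^{-2})$.*

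**Proof.** Put $x_i=(S_i/\sqrt V-h(T_i/V))/(4\epsilon)$ and $q_i=1-x_i^2$. In the next cycle use $\alpha(d)$ with

$$d=-\frac{\kappa x_i}{q_i\sqrt V},$$

where the constant $\kappa$ is chosen below. Stop at cycle $\nu$, after a long cycle, or when $q_i\le V^{-1/4}$, and use $\alpha^*$ thereafter. Before stopping, $|d|\le\kappa V^{-1/4}$, so the rule exists.

Write $E_i$ for expectation given the first $i$ cycles. The increment $\Delta=x_{i+1}-x_i$ satisfies

$$|\Delta|\le \frac{C\tau}{\sqrt V},\qquad E_i[\Delta;\tau\le\ell]=-\frac{\kappa x_i}{4\epsilon q_iV}+O(1/V),$$

with constants independent of $\kappa$. If $\tau\le\ell$, then $|\Delta|=O(V^{-3/8})=o(q_i)$. The function $(1-x^2)^{-8}$ has first derivative $16x(1-x^2)^{-9}$ and second derivative at most $304(1-x^2)^{-10}$. Taylor's theorem gives

$$E_i[q_{i+1}^{-8};\tau\le\ell]-q_i^{-8}\le\frac{q_i^{-10}}V\Big(C_1-\frac{4\kappa x_i^2}\epsilon\Big),$$

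where $C_1$ does not depend on $\kappa$. Take $\kappa=\epsilon(C_1+1)$. Treating $|x_i|\ge1/2$ and $|x_i|<1/2$ separately, we see that the right side is at most $(C_2-q_i^{-10})/V$. Summing over at most $V$ cycles yields

$$E[q_{\rm stop}^{-8};\text{no long cycle}]+V^{-1}E\sum_{i<{\rm stop}}q_i^{-10}\le(16/7)^8+C_2.$$

The first term shows that stopping with $q\le V^{-1/4}$ and no long cycle has probability $O(V^{-2})$. A long cycle is less likely still. The second term bounds the expected regret, because $r_{i+1}\le Cd^2\le C\kappa^2q_i^{-2}/V$. □

**Proof of Proposition 2.** *Upper bound.* Fix $\rho\in(0,p)$ and a compact set $K\subset\operatorname{int}A$ with $P_\sigma(K)\ge p-\rho$. Choose $\epsilon>0$ so that the $7\epsilon$-neighborhood of $K$ lies in $A$. Cover $K$ by finitely many $\epsilon$-balls that meet $K$ and have Lipschitz centers $h_j$. The $6\epsilon$-ball around each $h_j$ lies in $A$.

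Let $\Lambda$ be the largest of the constants that Lemma A.5 gives for the paths $h_j$, and define

$$F(w)=\Lambda\min\Big\{1,\ \big(\min_j\|w-h_j\|/\epsilon-1\big)^+\Big\}.$$

Since $F=0$ on $K$, Property A.1 provides a process $v$ with

$$E\Big[\frac1{2\eta}\int_0^1v^2+F\Big(B+\int_0^\cdot v\Big)\Big]<-\gamma\ln(p-\rho)+\rho. \tag{A.3}$$

The left side is continuous in $v$ in $L^2$. By density we may take $v$ to be a step process on a fixed grid, each of whose values is a bounded continuous function of finitely many values of $B$ up to the start of its step.

Define a *base strategy* by using $\alpha(mv/\sqrt V)$ in cycle $i$, where $v$ is evaluated at time $T_{i-1}/V$ on the observed path $B_V$. Let $R^0$ be its regret and $w_V^0$ its hours path. By Lemma A.3, each cycle has regret at most $mv^2/(2\eta V)+o(1/V)$, so $R^0$ is bounded. Lemma A.4 and the renewal law of large numbers give $w_V^0\Rightarrow B+\int_0^\cdot v$. Consequently $\limsup E[R^0+F(w_V^0)]$ is at most the left side of (A.3).

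Follow the base strategy until the first cycle end $T_i$, with $i<\nu$, by which every $h_j$ has been more than $2\epsilon$ from the hours path at some cycle end. If no cycle has been long, some $h_j$ has stayed within $3\epsilon$ at all cycle ends so far. Switch to the continuation of Lemma A.5 for that path. If a cycle has been long, switch to $\alpha^*$.

A switch occurs only on data for which $F(w_V^0)=\Lambda$. Therefore

$$ER\le ER^0+\Lambda P(\text{switch})\le E[R^0+F(w_V^0)].$$

Except with probability $O(V^{-2})$, the event $\mathcal E$ occurs and some $h_j$ is within $4\epsilon$ of $w_V$ at all cycle ends through $T_\nu$. For large $V$ this gives $\|w_V-h_j\|<5\epsilon$, and so $\Psi_V=0$ by (C2). Thus $E\Psi_V=O(1/V)$ by (C1). Applying Lemma A.2 and letting $\rho\to0$, we obtain

$$\limsup\Pi_V\le\gamma\ln(1/p).$$

*Lower bound.* Take near-optimal diligent policies and their matching strategies. By Lemma A.2,

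$$ER+E\Psi_V\le\Pi_V+o(1)\le\gamma\ln(1/p)+o(1). \tag{A.4}$$

By Lemma A.4, every subsequence has a further subsequence along which $(B_V,D_V,w_V)\Rightarrow(B,D,B+D)$, with continuous limits. Let $Q$ be the law of $B+D$. Since $E\Psi_V$ is bounded, (C3) implies $Q(A)=1$.

The restriction of $(B_V,D_V)$ to $[0,t]$ is determined by the cycles through the first one that ends after $tV$. Up to an error vanishing in probability, the later increments of $B_V$ are functions of the subsequent cycles, which are independent of these. Hence $B$ is a Brownian motion in the filtration generated by $(B,D)$.

Let $z$ be a left-continuous step function on $[0,1]$. Apply (A.1) on each sample path with $\delta=z(T_i/V)/\sqrt V$, and sum over $i\le\nu$ with $T_i\le V$. The renewal law of large numbers gives

$$R\ge\int z\,dD_V-\frac\eta2\int z^2-o_P(1).$$

Take the maximum over finitely many $z$, including $z=0$, and apply Fatou's lemma along the subsequence. Then let the finite family increase to all step functions with rational breakpoints and values. This yields

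$$\liminf ER\ge E\sup_z\Big[\int z\,dD-\frac\eta2\int z^2\Big]=\frac1{2\eta}E\int_0^1\dot D^2,$$

where the supremum is infinite unless $D$ is absolutely continuous with square-integrable derivative. By Property A.2 and $Q(A)=1$,

$$\liminf ER\ge\gamma\operatorname{Ent}(Q\mid P_\sigma)=\gamma\ln\frac1p+\gamma\operatorname{Ent}\big(Q\mid P_\sigma(\cdot\mid A)\big).$$

Comparison with (A.4) forces $Q=P_\sigma(\cdot\mid A)$, $E\Psi_V\to0$ and $\Pi_V\to\gamma\ln(1/p)$. The original subsequence was arbitrary, so these conclusions hold for the whole sequence. □

**Proof of Proposition 3.** Proposition 1 gives $\sigma>0$. To prove $\eta>0$, we show that a policy optimal at wage $c$ loses order $\delta^2$ per period at wage $c+\delta$.

By Lemma A.2, $g$ does not depend on $c_{\rm B}$, so take $c_{\rm B}=c_{\rm b}$. Without a contract, the dynamic program at wage $\lambda\le c+1$ is given by $f_{V+1}=0$ and

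$$\begin{aligned}
K_t(z)&=c_{\rm b}z^++f_{t+1}(z^+), & I_t(z)&=\min_{0\le\omega\le O}\{c_{\rm ot}\omega+K_t(z-\omega)\},\\
Q_t(y)&=EI_t(y+\theta), & F_t(x)&=\min_{0\le u\le M}\{\lambda u+Q_t(x-u)\},
\end{aligned}$$

with $f_t(b)=EF_t(b+\phi-n)$. All these functions are convex and nondecreasing. Writing primes for right derivatives and med for the median,

$$I_t'(z)=\operatorname{med}\{K_t'(z-O),c_{\rm ot},K_t'(z)\},\qquad F_t'(x)=\operatorname{med}\{Q_t'(x-M),\lambda,Q_t'(x)\}. \tag{A.5}$$

*Smoothness.* From backlog $b$, the firm can work at full capacity until the backlog first vanishes and then copy the decisions of an optimal policy started from zero. By (1), the first phase has expected cost at most $C(1+b^2)$. Hence $f_t(b)-f_t(0)\le C(1+b^2)$.

Convexity and (A.5) now give $I_t'(z)\le C(1+z)$ for $z\ge0$, while $I_t'(z)=0$ for $z<0$. We have

$$Q_t'(y)=\int P(y+\theta\ge z)\,dI_t'(z).$$

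The density bound therefore makes $Q_t'$ Lipschitz on $(-\infty,H+M]$, with a constant $C_0$ independent of $t$, $V$ and $\lambda$. Also $Q_t'(y)\to0$ as $y\to-\infty$.

By (A.5), $K_t'(z)\ge c_{\rm b}+K_{t+1}'(z-N-M-O)$ for $z\ge0$ and $t<V$. Thus $Q_t'(H)\ge kc_{\rm b}>c$ for $t\le V-k$. At wage $c$ there is then a $y_t<H$ with $Q_t'(y_t)=c$, and it is optimal to take

$$u_t=\min\{M,(b_{t-1}+\phi_t-n_t-y_t)^+\}.$$

*Comparison of wages.* Let hats denote the functions at wage $c+\delta$, where $0<\delta\le1$. For $x\ge0$ put

$$\Theta_0(x)=x+\delta\min\{1,x/c\},\qquad\Theta_1(x)=x+\delta\min\{1,x/(c+c_{\rm b})\}.$$

Both maps are increasing and concave. They satisfy $x\le\Theta_1(x)\le\Theta_0(x)$, $\Theta_0(c)=c+\delta$, and $c_{\rm b}+\Theta_0(x)\le\Theta_1(c_{\rm b}+x)$.

Suppose that $\hat f_{t+1}'\le\Theta_0(f_{t+1}')$, which holds for $t=V$. Then (A.5) and Jensen's inequality give, in turn,

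$$\hat K_t'\le\Theta_1(K_t'),\quad\hat I_t'\le\Theta_1(I_t'),\quad\hat Q_t'\le\Theta_1(Q_t'),\quad\hat F_t'\le\Theta_0(F_t'),\quad\hat f_t'\le\Theta_0(f_t').$$

By induction these hold for all $t$. With $\beta=c_{\rm b}/(c+c_{\rm b})$, we obtain $\hat Q_t'(y_t)\le c+\delta-\beta\delta$.

*Loss from not adjusting.* Use the policy optimal for wage $c$ when the wage is $c+\delta$, with $\delta$ small. Its excess cost is the expected sum of its nonnegative one-step losses in the hatted dynamic program. Whenever $M/2<u_t<M$, lowering $u_t$ by $\beta\delta/C_0$ shows that the loss is at least $\beta^2\delta^2/(2C_0)$.

Given $b_{t-1}$ and $n_t$, the event $u_t<M$ has the form $\phi_t<z$ with $z\le H+M+N$. The event $M/2<u_t<M$ is then $z-M/2<\phi_t<z$. The two events coincide if $z<M/2$. Otherwise the second has probability at least some $\epsilon_1>0$, by the support assumption and compactness. Therefore

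$$P(M/2<u_t<M)\ge\epsilon_1P(u_t<M)\ge\epsilon_1(1-Eu_t/M).$$

Proposition 1 gives $EU_V/V\to a$. Summing over $t\le V-k$, dividing by $V$ and passing to the limit, we get

$$g(c)+a\delta-g(c+\delta)\ge\epsilon_1(1-a/M)\frac{\beta^2\delta^2}{2C_0}.$$

By (3), $\eta>0$. □

**Proof of Proposition 4.** The wage is regular with $\eta=0$. Put $c_0=c-\lambda_0$. By (A.1), $\psi(c_0)=0$, so every rule has $r\ge c_0d^+$.

*Upper bound.* If $\lambda_0=0$, use $\alpha^*$ throughout. Then $w_V(1)\Rightarrow\sigma\zeta$ with bounded second moments, which gives the bound.

If $\lambda_0>0$, then $\psi(c_0+\epsilon)>0$ for small $\epsilon>0$. Some rule $\alpha$ therefore has $d>0$ and $r<(c_0+\epsilon)d$. Use $\alpha^*$ until the first cycle end $T_i\ge V-V^{3/4}$, and put

$$\Delta=\min\{V^{3/5},(z\sigma\sqrt V-S_i)^+\}.$$

Use $\alpha$ for $\lceil\Delta/d\rceil$ cycles and then return to $\alpha^*$. On $\mathcal E$ at least order $V^{5/8}$ cycles remain, so there is time to do this.

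The expected regret is at most $(c_0+\epsilon)E\Delta+O(1)$, and $E\Delta/\sqrt V\to\sigma E(z-\zeta)^+$. The truncation contributes $O(V^{2/5})$ to the expected final shortfall, and the later fluctuations contribute $O(V^{3/8})$. Hence $E\Psi_V=o(\sqrt V)$. Apply Lemma A.2 and let $\epsilon\to0$.

*Lower bound.* Near-optimal policies now have $ER=O(\sqrt V)$, so Lemma A.4 gives $w_V(1)-D_V(1)\Rightarrow\sigma\zeta$. Since $c\ge c_0$,

$$\frac{R+\Psi_V}{\sqrt V}\ge c_0\big[D_V(1)^++(z\sigma-w_V(1))^+\big]-o(1)\ge c_0\big(z\sigma-w_V(1)+D_V(1)\big)^+-o(1).$$

Fatou's lemma and Lemma A.2 give the lower bound.

Finally, let $\theta=0$ and $c<c_{\rm ot}\le c_{\rm b}$, and again take $c_{\rm B}=c_{\rm b}$. In (A.5), $K_t'$ and $Q_t'=I_t'$ vanish on $(-\infty,0)$ and are at least $c_{\rm ot}$ on $[0,\infty)$. At every wage in $[0,c_{\rm ot}]$ it is therefore optimal to clear as much work as possible, first with contingent labor and then with overtime. One policy is optimal throughout this interval, so $g$ is affine on it. □
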